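# Convergence rates for state constrained elliptic control problems with rough coefficients and averaged constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a distributed control problem with a pointwise upper bound on the state. The state solves a Neumann problem with bounded measurable symmetric coefficients on a Lipschitz domain in two or three dimensions, and the bound is imposed only on averages over cells of size $h$. Assume that the reference control is bounded above and that the state bound is constant, or more generally that the differential operator maps it to a distribution bounded below. We show that a multiscale method with one basis function per cell converges with order $O(h)$, although no elliptic regularity is available. For the unlocalized method we also determine, up to logarithms, the sharp rates that hold uniformly in the contrast of the coefficients: $h$ in two dimensions and $h^{3/4}$ in three. Finally we answer a question of Deckelnick and Hinze on linear elements with constraints averaged over dual cells. Their scheme converges with order $h|\log h|$ under a sign condition at active boundary points (with a bounded reference control in three dimensions). Without that condition the order can drop to $h^{1/2}$.

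**Mathematics Subject Classification (2020):** 49M25, 65N15, 65N30, 35B50

**Keywords:** Elliptic optimal control, state constraints, rough coefficients, high contrast, error estimates

## 1 Introduction

This paper asks how accurately finitely many averages can enforce a pointwise state constraint. Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded Lipschitz domain, and let $A$ be a measurable field of symmetric matrices with $I\le A\le\Lambda I$. We call $\Lambda$ the contrast. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and put
$$a(v,w)=\int_\Omega \big(A\nabla v\cdot\nabla w+vw\big),\qquad \|v\|_a^2=a(v,v).$$
Let $L:H^1(\Omega)\to H^1(\Omega)^*$ be the associated operator and $\mathcal G=L^{-1}$. Inequalities such as $Lw\le f$ are tested with all nonnegative functions in $H^1(\Omega)$.

The operator $\mathcal G$ preserves positivity, satisfies $\mathcal G1=1$, and maps $L^2(\Omega)$ into $C^0(\bar\Omega)$, see [18]. Stampacchia's truncation argument uses only $A\ge I$ and gives
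$$\|\mathcal Gf\|_{L^\infty}\le C(\Omega)\|f\|.\tag{1.1}$$
For a measure $\mu$ on $\bar\Omega$ we can therefore define $\mathcal G\mu\in L^2(\Omega)$ by $(\mathcal G\mu,f)=\int\mathcal Gf\,d\mu$.

Given $\alpha>0$, $y_0,u_0\in L^2(\Omega)$ and $b\in H^1(\Omega)\cap C^0(\bar\Omega)$, the control problem is
$$\min_{u\in L^2(\Omega)}J(u)=\frac12\|y-y_0\|^2+\frac\alpha2\|u-u_0\|^2\quad\text{subject to } y=\mathcal Gu\le b\text{ in }\bar\Omega.\tag{1.2}$$
Our results for rough coefficients assume that
$$u_0\le g\quad\text{and}\quad Lb\ge-g\qquad\text{for some constant }g.\tag{1.3}$$
The condition on $b$ holds for every constant bound. For rough $A$ it does not follow from smoothness of $b$.

Large negative constants are Slater points, so the multiplier rule (compare [11]) gives the following.

**Theorem 1.1.** *Problem (1.2) has a unique solution $u$. It is characterized by the existence of a measure $\mu\ge0$ on $\bar\Omega$ such that, with $y=\mathcal Gu$,*
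$$\alpha(u-u_0)+\mathcal G(y-y_0+\mu)=0,\qquad y\le b,\qquad y=b\ \text{ on }\operatorname{supp}\mu.\tag{1.4}$$

For $A=I$ on a smooth convex domain, Deckelnick and Hinze [14] used linear elements and nodal constraints and proved the rate $h^{2-d/2-\epsilon}$; see also Meyer [17]. In [14, Remark 3.8] they proposed to constrain averages over dual cells instead. Their analysis gave only $O(\sqrt h)$ for that scheme, because a function differs from its cell averages by $O(h)$. Their computations suggested $O(h)$, and they left this open.

For nodal constraints and Dirichlet conditions, Casas, Mateos and Vexler [12] later proved $u\in H^1\cap L^\infty$ and obtained the rate $h|\log h|$ in two and three dimensions. Brenner, Sung and coauthors treated many further methods, nonconvex polygons and Neumann conditions [5, 6, 7]. These results rest on regularity of the state beyond $H^1$, and on quasi-uniform meshes the rates are limited by the index of elliptic regularity; see the survey [3].

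For rough $A$ the state may be Hölder continuous only with a small exponent, and standard elements can converge arbitrarily slowly [1]. Operator-adapted spaces [16, 19] repair the approximation of the equation. They have been applied to control problems without state constraints [4, 13]. We know of no corresponding estimate for state constraints. The obstacle is that the usual analysis needs the constraint violation to be $O(h^2)$ in order to give an error $O(h)$, and interpolation of a Hölder continuous state cannot provide this.

We replace interpolation by a maximum principle for cell averages (Lemma 3.3). In its simplest form it says that, for cells $D_j$ of size $h$,
$$Lw\le1\quad\Longrightarrow\quad \max_{\bar\Omega}w\le C_\Lambda h^2\quad\text{whenever }\int_{D_j}w\le0\text{ for all }j.$$
Only an upper bound on $Lw$ is needed, and the sign of the multiplier supplies it. That use of the sign goes back to work on the biharmonic obstacle problem [9]. The use of a Harnack inequality at a touching point is borrowed from the classical obstacle problem [8].

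The discrete problems are described in §2. In §3 we obtain the following bounds for $\|u-u_h\|+\|y-y_h\|_{H^1}$.

* Under (1.3), the bound $C_\Lambda h$ for a multiscale space with one basis function per cell, localized or not (Theorem 3.5).
* For the scheme of [14, Remark 3.8], the bound $Ch|\log h|$, provided that $\partial_\nu b\ge0$ near $\operatorname{supp}\mu\cap\partial\Omega$ and, for $d=3$, that $u_0\in L^\infty(\Omega)$ (Theorem 3.6).
* Under (1.3), for the unlocalized multiscale space and with $C$ *independent of the contrast* (Theorem 3.8), the bound $C\omega_h$, where
$$\omega_h=\begin{cases}h|\log h|,& d=2,\\ h^{3/4}|\log h|^{3/8},& d=3.\end{cases}$$

The examples in §4 show that the exponents $1$ and $3/4$ cannot be improved in these uniform estimates. They also show that point constraints admit no contrast-independent estimate in three dimensions, and that without the sign condition the scheme of [14] can have an error of size $\sqrt h$.

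## 2 Discretization

Let $D_1,\dots,D_m$ be a measurable partition of $\Omega$ such that each $D_j$ has diameter at most $h$ and contains a ball $B_{\kappa h}(x_j)$. We denote by $\chi_j$ the indicator function of $D_j$ and by $\langle v\rangle_j$ the mean of $v$ over $D_j$. Then $\Pi v=\sum_j\langle v\rangle_j\chi_j$ is the $L^2$-projection onto $Q_h=\operatorname{span}\{\chi_j\}$. We fix functions $\theta_j\in C_c^\infty(B_{\kappa h}(x_j))$ with $\langle\theta_j\rangle_j=1$ and $|\theta_j|+h|\nabla\theta_j|\le C$. We abbreviate $\ell=|\log h|$ and $\Omega_r(x)=\Omega\cap B_r(x)$.

Unless stated otherwise, $c$ and $C$ depend only on $\Omega,\kappa,\alpha$ and on bounds for $\|y_0\|$, $\|u_0\|$, $\|b\|_{L^\infty}$ and $\|g\|_{H^1}$. Constants $c_\Lambda,C_\Lambda$ may depend on $\Lambda$ as well. In each statement, $h$ lies below a threshold with the same dependence as the constants of that statement.

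We use two classical inequalities. There are $\gamma\ge1$ and $r_0>0$, depending only on $\Omega$, such that the following hold for $x\in\bar\Omega$, $r\le r_0$ and $v\in H^1(\Omega)$. The first is the Sobolev–Poincaré inequality
$$\inf_{t\in\mathbb R}\|v-t\|_{L^s(\Omega_r(x))}\le C\sqrt s\,r^{1+\frac ds-\frac d2}\|\nabla v\|_{L^2(\Omega_{\gamma r}(x))},\tag{2.1}$$
where $2\le s<\infty$ if $d=2$ and $2\le s\le6$ if $d=3$. The second is the weak Harnack inequality [15, Theorem 8.18]: if $v\ge0$ and $Lv+r^{-2}v\ge-f$ with $f\in L^2(\Omega)$, then
$$r^{-\frac d2}\|v\|_{L^2(\Omega_r(x))}\le C_\Lambda\Big(\inf_{\Omega_r(x)}v+r^{2-\frac d2}\|f\|_{L^2(\Omega_{\gamma r}(x))}\Big).\tag{2.2}$$
The exponent $2$ is admissible on both sides because $d\le3$. Near $\partial\Omega$, both inequalities follow from their interior versions by bi-Lipschitz flattening and even reflection. The sets $\Omega_{\gamma h}(x_j)$ have bounded overlap, so (2.1) gives
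$$\|v-\Pi v\|\le Ch\|\nabla v\|.\tag{2.3}$$

For a closed subspace $X_h\subset H^1(\Omega)$, let $\mathcal G_hf\in X_h$ be the Galerkin approximation of $\mathcal Gf$. The operator $E=\mathcal G-\mathcal G_h$ is symmetric on $L^2(\Omega)$, and $\|Ef\|_a^2=(f,Ef)$. Let $b_h$ approximate $b$, and assume
$$\Pi\mathcal G_h1\ge\tfrac12,\qquad\|b-b_h\|_{L^\infty}\le1.\tag{2.4}$$
The discrete problem is
$$\min_{u\in L^2(\Omega)}J_h(u)=\frac12\|\mathcal G_hu-y_0\|^2+\frac\alpha2\|u-u_0\|^2\quad\text{subject to }\Pi(\mathcal G_hu-b_h)\le0.\tag{2.5}$$

**Lemma 2.1.** *Problem (2.5) has a unique solution $u_h$. With $y_h=\mathcal G_hu_h$, there is $0\le\mu_h\in Q_h$ such that*
$$\alpha(u_h-u_0)+\mathcal G_h(y_h-y_0+\mu_h)=0,\qquad(\mu_h,y_h-b_h)=0.\tag{2.6}$$
*Moreover, $\|u\|+\|u_h\|+\mu(\bar\Omega)+\|\mu_h\|_{L^1}\le C$.*

*Proof.* The constant $-2\|b\|_{L^\infty}-4$ is strictly feasible for both problems. This yields existence, (2.6) and the bounds on the controls. Uniqueness follows from strict convexity. To bound the multipliers, integrate the equations in (1.4) and (2.6) over $\Omega$, and use $(\mathcal G\mu,1)=\mu(\bar\Omega)$ and $(\mathcal G_h\mu_h,1)=(\mu_h,\Pi\mathcal G_h1)\ge\frac12\|\mu_h\|_{L^1}$. ∎

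By (2.6) we have $u_h\in u_0+X_h$. Thus (2.5) is a finite quadratic program when $X_h$ is finite dimensional. We measure its consistency by
$$\eta_h=\|E\|_{L^2\to L^2},\qquad\epsilon_h=\|\Pi Eu\|_{L^\infty}+\|b-b_h\|_{L^\infty}.$$

For rough coefficients we take $b_h=b$ and use the spaces of [16, 19]. The space
$$V_h=\mathcal G(Q_h)$$
is the $a$-orthogonal complement of $\ker\Pi$ in $H^1(\Omega)$. It has the basis $\phi_1,\dots,\phi_m$, where $\phi_j$ minimizes $\|\phi\|_a$ subject to $\Pi\phi=\chi_j$. Let $\phi_j^k$ be the minimizer under the additional condition that $\phi=0$ outside $\Omega_{kh}(x_j)$, and put $V_h^k=\operatorname{span}\{\phi^k_j\}$. In either basis, the constraints in (2.5) are upper bounds on the individual coefficients of $y_h$. We assume that the basis functions are computed exactly.

**Lemma 2.2.** *(i) If $X_h=V_h$, then $\Pi E=0$ and $\eta_h\le Ch^2$.*

*(ii) If $X_h=V_h^k$ with $k\ge C_\Lambda\ell$, then $\|\Pi Ef\|_{L^\infty}\le Ch^2\|f\|$ and $\eta_h\le Ch^2$.*

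*In both cases (2.4) holds.*

*Proof.* In case (i), $E$ vanishes on $Q_h$, so $\Pi E=0$ by symmetry.

In case (ii), Lemma 5.1 gives $\|\phi_j-\phi_j^k\|_a\le h^7$. For $\chi\in Q_h$ we have $\mathcal G\chi=\sum_j\langle\mathcal G\chi\rangle_j\phi_j$ with $\sum_j|\langle\mathcal G\chi\rangle_j|\le Ch^{-3}\|\chi\|$. Céa's lemma yields $\|E\chi\|_a\le Ch^4\|\chi\|$. Hence
$$|\langle Ef\rangle_j|=|D_j|^{-1}|(f,E\chi_j)|\le Ch^{4-d/2}\|f\|\le Ch^2\|f\|.$$

In both cases (2.3) now gives $\|Ef\|\le Ch^2\|f\|+Ch\|f\|^{1/2}\|Ef\|^{1/2}$, so $\eta_h\le Ch^2$. Finally, $\Pi\mathcal G_h1=1-\Pi E1$ gives (2.4). ∎

## 3 Error analysis

Put $e=u_h-u$. The first lemma reduces the error to the amount by which the exact state of $u_h$ violates the bound.

**Lemma 3.1.** *We have $\|y-y_h\|_a\le\|e\|+C\eta_h^{1/2}$ and*
$$\alpha\|e\|^2\le C\eta_h\|e\|+C\epsilon_h+\int_{\bar\Omega}(\mathcal Gu_h-b)\,d\mu.\tag{3.1}$$

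*Proof.* The first claim follows from $y_h-y=\mathcal G_he-Eu$. By (1.4) and (2.6),
$$\alpha\|e\|^2=(y-y_0,\mathcal Ge)-(y_h-y_0,\mathcal G_he)+\int\mathcal Ge\,d\mu-(\mu_h,\mathcal G_he).$$
The first two terms add up to
$$(y-y_0,Ee)+(Eu,\mathcal G_he)-\|\mathcal G_he\|^2\le C\eta_h\|e\|.$$
The third is the integral in (3.1), since $y=b$ on $\operatorname{supp}\mu$. For the last term, complementarity and $\mu_h\in Q_h$ give
$$-(\mu_h,\mathcal G_he)=(\mu_h,\mathcal G_hu-b_h)=(\mu_h,y-b)+(\mu_h,b-b_h-\Pi Eu)\le C\epsilon_h.\qquad∎$$

To treat linear elements at the same time, we weaken (1.3) as follows.

**(H)** *There are $g\in H^1(\Omega)$ and $\tilde b\in H^1(\Omega)\cap C^0(\bar\Omega)$ such that $u_0\le g$, $L\tilde b\ge-g$, $\tilde b\ge b$, and $\tilde b=b$ on $\operatorname{supp}\mu$.*

Set $q=\mathcal G\mu\ge0$ and $\bar g=2|g|+\alpha^{-1}\|\mathcal G(y-y_0)\|_{L^\infty}$. By (1.1) and (1.4),
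$$u+g\le\bar g-q/\alpha\le\bar g,\qquad\|\bar g\|_{H^1}\le C.\tag{3.2}$$

For $\tau>0$ let $R_\tau=(I+\tau L)^{-1}$. This operator preserves positivity and maps $L^2(\Omega)$ into $\mathcal G(L^2(\Omega))\subset C^0(\bar\Omega)$. It satisfies
$$\|R_\tau f\|_a\le\|f\|_a,\qquad\|R_\tau f\|_a\le\tau^{-1/2}\|f\|.\tag{3.3}$$
The next lemma is a version of the regularity theorem of [12] for our setting.

**Lemma 3.2.** *Assume (H). Then $R_\tau q\le\alpha R_\tau\bar g$ on $\operatorname{supp}\mu$ for all $\tau>0$. Moreover $q\in H^1(\Omega)$, $\|q\|_a\le\alpha\|\bar g\|_a$, and*
$$\int R_\tau f\,d\mu=a(q,R_\tau f)\qquad\text{for all }f\in L^2(\Omega).\tag{3.4}$$

*Proof.* The function $v=\tilde b-y\ge0$ satisfies $(I+\tau L)v\ge-\tau(g+u)$. Hence $v\ge-\tau R_\tau(g+u)$ in $\bar\Omega$. On $\operatorname{supp}\mu$ we have $v=0$, so $R_\tau(g+u)\ge0$ there. With (3.2), this proves the first claim.

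The form $a_\tau(f,f')=(f,LR_\tau f')$ is symmetric and nonnegative on $L^2(\Omega)$. By the spectral theorem, $a_\tau(f,f)$ increases as $\tau\downarrow0$, with limit $\|f\|_a^2$ if $f\in H^1(\Omega)$ and $+\infty$ otherwise. The definition of $q$ gives $\int R_\tau f\,d\mu=a_\tau(q,f)$. Integrating the first claim against $\mu$ yields $a_\tau(q,q)\le\alpha\,a_\tau(q,\bar g)$, and so $a_\tau(q,q)\le\alpha^2\|\bar g\|_a^2$. Letting $\tau\to0$ gives the bound on $q$. Then (3.4) follows as well. ∎

The main tool is the following maximum principle.

**Lemma 3.3.** *There are $\beta,\beta'>0$, depending only on $\Omega,\kappa,\Lambda$, such that the following holds with $\tau=\beta h^2$. If $w\in H^1(\Omega)\cap C^0(\bar\Omega)$ and $Lw\le f$ with $0\le f\in L^2(\Omega)$, then*
$$w\le R_\tau\big(\tau f+\beta'(\Pi w)^+\big)\quad\text{in }\bar\Omega.$$

*Proof.* Let $\beta\ge4\gamma^2$ and $\delta>0$, and put $\Psi=R_\tau(\tau f+\beta'(\Pi w)^++\delta)$. This function is continuous and strictly positive, and
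$$L\Psi+\tau^{-1}\Psi\ge f\ge0.\tag{3.5}$$
Suppose that $M=\max_{\bar\Omega}w/\Psi>1$, and let the maximum be attained at $x\in\bar D_j$. Then $v=\Psi-w/M$ satisfies
$$v\ge0,\qquad v(x)=0,\qquad Lv\ge-\tau^{-1}\Psi.$$
Apply (2.2) to $v$ with $r=2h$, and then to $\Psi$ with $r=2\gamma h$ and zero right-hand side. The second application is allowed by (3.5) and $\tau\ge(2\gamma h)^2$. We obtain
$$\langle v\rangle_j\le C_\Lambda\frac{h^2}{\tau}\,h^{-d/2}\|\Psi\|_{L^2(\Omega_{2\gamma h}(x))}\le\frac{C_\Lambda}\beta\inf_{\Omega_{2\gamma h}(x)}\Psi\le\frac{C_\Lambda}{\beta}\langle\Psi\rangle_j,$$
with $C_\Lambda$ independent of $\beta$ and $\beta'$. Fix $\beta$ so that the last factor $C_\Lambda/\beta$ is at most $\frac12$. Then
$$\langle w\rangle_j\ge\tfrac M2\langle\Psi\rangle_j>0.\tag{3.6}$$

On the other hand, the Cauchy–Schwarz inequality for the form $(\cdot,\cdot)+\tau a(\cdot,\cdot)$ gives
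$$(\chi_j,R_\tau\chi_j)\ge\frac{(\chi_j,\theta_j)^2}{\|\theta_j\|^2+\tau\|\theta_j\|_a^2}\ge c_\Lambda|D_j|.$$
Since $\Psi\ge\beta'\langle w\rangle_jR_\tau\chi_j$, the choice $\beta'=2/c_\Lambda$ yields $\langle\Psi\rangle_j\ge2\langle w\rangle_j$. This contradicts (3.6). Hence $w\le\Psi$, and we let $\delta\to0$. ∎

**Theorem 3.4.** *Assume (H) and (2.4). Then, for any closed subspace $X_h$,*
$$\|u-u_h\|+\|y-y_h\|_a\le C_\Lambda\big(h+h^{-1}\eta_h+\sqrt{\epsilon_h}\big).$$

*Proof.* Let $w=\mathcal Gu_h-\tilde b$. By (3.2), $Lw\le u_h+g\le\bar g+|e|$. Since $\mathcal Gu_h=y_h+Eu+Ee$ and $\tilde b\ge b$, the discrete constraint gives $\Pi w\le\epsilon_h+|\Pi Ee|$. Lemma 3.3, Lemma 3.2 and (3.3) imply
$$\begin{aligned}\int(\mathcal Gu_h-b)\,d\mu=\int w\,d\mu&\le a\big(q,R_\tau(\tau\bar g+\beta'\epsilon_h)\big)+a\big(q,R_\tau(\tau|e|+\beta'|\Pi Ee|)\big)\\&\le C_\Lambda(h^2+\epsilon_h)+C_\Lambda(h+h^{-1}\eta_h)\|e\|.\end{aligned}$$
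Insert this into (3.1) and use Young's inequality. The bound for the state follows from Lemma 3.1, because $\eta_h^{1/2}\le h+h^{-1}\eta_h$. ∎

Lemma 2.2 and Theorem 3.4 immediately give first order convergence for rough coefficients.

**Theorem 3.5.** *Assume (1.3). Let $b_h=b$, and let $X_h=V_h$ or $X_h=V_h^k$ with $k\ge C_\Lambda|\log h|$. Then*
$$\|u-u_h\|+\|y-y_h\|_a\le C_\Lambda h.$$

We next consider the setting of [14]. There $\Omega$ is smooth and convex, $A=I$, $y_0,u_0\in H^1(\Omega)$ and $b\in W^{2,\infty}(\Omega)$. The space $X_h$ consists of linear elements on a quasi-uniform triangulation with curved boundary elements, and $b_h=I_hb$ is the nodal interpolant. We take for $D_j$ the barycentric dual cells.

In [14] the data $y_0,u_0$ are replaced by their $L^2$-projections $P_hy_0,P_hu_0\in X_h$. This leaves $y_h$ unchanged and shifts $u_h$ by $P_hu_0-u_0$, which is $O(h)$ in $L^2$. Theorems 3.6 and 4.3 therefore hold for both versions.

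We use the following estimates, valid for $2\le s<\infty$ with $C$ independent of $s$; see [20] and [14, (2.1), (2.2), (3.16)]:
$$\eta_h\le Ch^2,\qquad\|Ef\|_{L^\infty}\le Ch^{2-\frac d2}\|f\|,\qquad\|Ef\|_{L^\infty}\le C\ell\,h^{2-\frac ds}\|\mathcal Gf\|_{W^{2,s}}.\tag{3.7}$$

**Theorem 3.6.** *In this setting, suppose that the outward normal derivative satisfies $\partial_\nu b\ge0$ in a neighbourhood in $\partial\Omega$ of $\operatorname{supp}\mu\cap\partial\Omega$. If $d=3$, suppose also that $u_0\in L^\infty(\Omega)$. Then, with $C$ independent of $h$,*
$$\|u-u_h\|+\|y-y_h\|_{H^1}\le Ch|\log h|.$$

The sign condition holds, for instance, if $b$ is constant or if the constraint is inactive on $\partial\Omega$.

*Proof.* The closure of $\{\partial_\nu b<0\}$ is disjoint from $\operatorname{supp}\mu$. By [14, Lemma 5.2] there is $0\le\zeta\in C^2(\bar\Omega)$ with $\partial_\nu\zeta=0$, $\zeta\ge1$ on the first set, and $\zeta=0$ on the second. Choose $0\le\xi\in C^2(\bar\Omega)$ with $\partial_\nu\xi=\|\nabla b\|_{L^\infty}$, and put $\tilde b=b+\zeta\xi$. Then $\partial_\nu\tilde b\ge0$ on $\partial\Omega$, so $L\tilde b\ge-C$. Thus (H) holds with $g=|u_0|+C$. Lemma 3.2 and (1.4) give $u\in H^1(\Omega)$.

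If $d=2$, it follows that $\|y\|_{W^{2,s}}\le C\sqrt s\,\|y\|_{H^3}\le C\sqrt s$.

If $d=3$, we may take $g$ constant. By Lemma 3.2, the continuous function $v_\tau=(R_\tau q-\alpha\bar g)^+$ vanishes on $\operatorname{supp}\mu$. For the Neumann Laplacian, $R_\sigma v_\tau\to v_\tau$ uniformly and in $H^1$ as $\sigma\to0$. Hence (3.4) gives $a(q,v_\tau)=0$. Letting $\tau\to0$, we find $a(q,(q-\alpha\bar g)^+)=0$, so $0\le q\le\alpha\bar g$. Therefore $u\in L^\infty(\Omega)$, and the Calderón–Zygmund estimate gives $\|y\|_{W^{2,s}}\le Cs$.

In both cases, (3.7) with $s=2+\ell$ yields $\epsilon_h\le Ch^2\ell^2$. Now apply Theorem 3.4. ∎

The constant in (2.2) deteriorates with the contrast. To obtain uniform estimates we use a level set argument instead. It is related to the bounds for the torsion function in [2].

**Lemma 3.7.** *Let $w\in H^1(\Omega)\cap C^0(\bar\Omega)$ satisfy $Lw\le1$. Put $M=\max w$ and $F(t)=\int_\Omega(w-t)^+$. Then*
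$$M-t\le CF(t)^{2/5}\qquad\text{for all }t\ge0.\tag{3.8}$$
*If in addition $|w|\le1$ and $\Pi w\le0$, then $M\le C\omega_h^2$. The constants depend only on $\Omega$ and $\kappa$.*

*Proof.* Let $0\le t<M$ and $v_t=(w-t)^+$. Then
$$\|v_t\|_{H^1}^2\le a(w,v_t)\le F(t),$$
and $-F'(t)=|\{w>t\}|$ for almost every $t$. The inequalities of Hölder and Sobolev give $F\le(-F')^{5/6}\|v_t\|_{L^6}\le C(-F')^{5/6}F^{1/2}$. Hence $(F^{2/5})'\le-c$, and integration from $t$ to $M$ proves (3.8).

For the second claim we may assume $M\ge h^2$. Let $Z_j=D_j\cap\{w\le M/2\}$. From
$$0\ge\int_{D_j}w\ge-|Z_j|+\tfrac M2\big(|D_j|-|Z_j|\big)$$
we get $|Z_j|\ge\frac M3|D_j|$. For $t\ge M/2$ the function $v_t$ vanishes on $Z_j$. Thus $|\lambda|\,|Z_j|^{1/s}\le\|v_t-\lambda\|_{L^s(D_j)}$ for every $\lambda\in\mathbb R$, and (2.1) yields
$$\|v_t\|_{L^2(D_j)}\le CM^{-\frac1s}h^{\frac d2-\frac ds}\inf_\lambda\|v_t-\lambda\|_{L^s(D_j)}\le C\sqrt s\,M^{-\frac1s}h\,\|\nabla v_t\|_{L^2(\Omega_{\gamma h}(x_j))}.$$
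Summing over $j$, we obtain $\|v_t\|^2\le\varrho F(t)$ with $\varrho=CsM^{-2/s}h^2$. Consequently,
$$F^2\le-F'\,\|v_t\|^2\le-\varrho F'F\qquad\text{a.e. on }(M/2,M).$$
It follows that $F(3M/4)\le|\Omega|\exp(-M/(4\varrho))$. By (3.8), $M\le C\exp(-M/(10\varrho))$. Since $M\ge h^2$, this implies $M\le C\varrho\ell$, that is,
$$M\le CsM^{-2/s}h^2\ell.$$
For $d=3$ take $s=6$, which gives $M\le C(h^2\ell)^{3/4}$. For $d=2$ take $s=2+\ell$. Then $M^{-2/s}\le C$, and $M\le Ch^2\ell^2$. ∎

**Theorem 3.8.** *Assume (1.3), and let $X_h=V_h$ and $b_h=b$. Then, with $C$ independent of $\Lambda$,*
$$\|u-u_h\|+\|y-y_h\|_a\le C\begin{cases}h|\log h|,&d=2,\\h^{3/4}|\log h|^{3/8},&d=3.\end{cases}$$

*Proof.* Let $\hat u,\hat y,\hat\mu$ solve (2.5), (2.6) for the choice $X_h=H^1(\Omega)$, so that only the constraint is discretized. Since $\Pi E=0$ for $V_h$, the controls $\hat u$ and $u_h$ minimize $J$ and $J_h$ over the *same* set. Their variational inequalities and Lemma 2.2 give
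$$\alpha\|u_h-\hat u\|^2\le\big(J'(u_h)-J_h'(u_h),u_h-\hat u\big)\le Ch^2\|u_h-\hat u\|.$$
Hence
$$\|u_h-\hat u\|\le Ch^2.\tag{3.9}$$

Because $\mathcal G\hat\mu\ge0$, (2.6) and (1.1) give $\hat u\le u_0-\alpha^{-1}\mathcal G(\hat y-y_0)\le C$. So $w=\hat y-b$ satisfies $Lw\le C$, $|w|\le C$ and $\Pi w\le0$. Lemma 3.7, applied to $w/C$, yields $w\le C\omega_h^2$. Lemma 3.1 for $X_h=H^1(\Omega)$, where $\eta_h=\epsilon_h=0$, gives $\|u-\hat u\|\le C\omega_h$. The theorem follows from (3.9) and the first claim of Lemma 3.1. ∎

## 4 Examples

We first show that the exponents in Theorems 3.5 and 3.8 are optimal. Those estimates are uniform over bounded sets of data, and the data below depend on $h$ within such a set.

**Theorem 4.1.** *Let $\Omega=(-1,1)^d$ be divided into cubes of side $h$, where $1/h$ is a large integer. Let $\alpha=1$, $b=0$ and $X_h=V_h$. The following hold with absolute constants.*

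*(i) For $A=I$ there are data with $\|y_0\|_{L^\infty}+\|u_0\|_{L^\infty}\le C$ such that $\|u-u_h\|\ge ch/|\log h|$.*

*(ii) For $d=3$ there are such data and a scalar two-valued coefficient $A\ge I$ such that $\|u-u_h\|\ge ch^{3/4}/|\log h|$.*

*Proof.* By (3.9) it suffices to bound $\|u-\hat u\|$ from below. Write $x'=(x_1,x_2)$.

(i) All data will depend only on $x'$. Let $B$ be the disc of radius $h/8$ at the centre of $(0,h)^2$. Put $\mu=\ell^{-1}h^{-2}\chi_B$, $y_0=0$ and $u_0=\mathcal G\mu$. The planar Green function has a logarithmic singularity, so $0\le u_0\le C$. By (1.4) we have $u=0$, and (2.6) reads $(I+\mathcal G^2)\hat u=\mathcal G(\mu-\hat\mu)$.

Choose $\phi\in C_c^\infty((0,h)^2)$ with mean zero, $\phi=1$ on $B$, and $\|L\phi\|\le C/h$. Since $\hat\mu\in Q_h$,
$$c/\ell\le(\mu-\hat\mu,\phi)=\big((I+\mathcal G^2)\hat u,L\phi\big)\le C\|\hat u\|/h.$$

(ii) The construction places deep, narrow wells of the state behind conducting shells. The wells lower the cell averages without affecting the state outside the shells.

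*Step 1: the medium.* Let $\rho=h^{3/2}$, and choose $r\in h\mathbb N$ with $h^{3/4}\le r\le2h^{3/4}$. The integer $N\ge3$ will be fixed in Step 5. Until then, all constants are independent of $N$. Put
$$T=(r,2r)\times(0,r)\times(-1,1),\qquad T_N=(0,Nr)\times(-Nr,Nr)\times(-1,1).$$
Let $Z$ be the set of centres of the cells in $T_N$, so that $\rho\,\#Z\le16N^2$. A star denotes reflection in $\{x_1=0\}$.

A *capacitor* of radius $t$ at $z$ consists of the core $\{|x-z|\le t\}$, the shell $\{2t\le|x-z|\le3t\}$, and the gap between them. Place a capacitor of radius $\rho$ at every $z\in Z$, and one of radius $1/10$ at $(0,\frac12,0)$. Define three sets:

* $K_1$ is the union of the cores;
* $K_0$ is the union of the shells and of the balls $\bar B_{3\rho}(z^*)$, $z\in Z$;
* $U$ is the part of $\Omega$ outside all capacitors and all these balls.

Then $U=U^*$ and $|K_0|,|K_1|\ge c$.

Let $a_0$ and $\mathcal G_0$ correspond to $A=I$. Let $H$ be the space of $H^1$ functions that are constant on $K_0$ and constant on $K_1$. Let $\mathcal G_\infty$ be the Galerkin solution operator of $a_0$ in $H$. By Lemma 5.2 there are scalar two-valued coefficients $A_k\ge I$ whose solution operators $\mathcal G_k$ converge strongly to $\mathcal G_\infty$ in $L^2$. In particular, $\mathcal G_\infty$ preserves positivity, and (1.1) gives by duality
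$$\|\mathcal G_\infty f\|\le C\|f\|_{L^1}.\tag{4.1}$$

*Step 2: the data.* Let $v\in H$ equal $1$ on $K_1$ and $0$ on $K_0\cup U$, and let it solve $-\Delta v+v=0$ in the gaps. Then $0\le v\le1$ and $a_0(v,v)\le C(1+\rho\,\#Z)\le CN^2$.

If $\zeta\in H$ has the values $c_0,c_1$ on $K_0,K_1$, then $\zeta-c_0(1-v)-c_1v$ vanishes on $K_0\cup K_1$ and is therefore $a_0$-orthogonal to $v$. Hence $v=\mathcal G_\infty f$, where
$$f=a_0(v,1-v)\frac{\chi_{K_0}}{|K_0|}+a_0(v,v)\frac{\chi_{K_1}}{|K_1|},\qquad\|f\|_{L^\infty}\le CN^2.$$
Define
$$\mu=\ell^{-1}r^{-2}\chi_{T\cap U},\qquad y_0=-v,\qquad u_0=-f+\mathcal G_\infty\mu.$$
By (4.1), the values of $\mathcal G_\infty\mu$ on $K_0$ and $K_1$ are bounded. The maximum principle outside these sets gives $0\le\mathcal G_\infty\mu\le C+\mathcal G_0\mu$. As in (i), $\mathcal G_0\mu\le\ell^{-1}r^{-2}\mathcal G_0\chi_T\le C$. So the data are bounded by $CN^2$.

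*Step 3: passage to the limit.* Let $J_k$, $u^k$, $\hat u^k$, $\hat\mu^k$ correspond to these data and the coefficient $A_k$. The functional $\mathcal L_k=J_k+(\mu,\mathcal G_k\,\cdot)$ is $1$-strongly convex, and its gradient at $-f$ tends to zero.

Since $-\mathcal G_kf\to-v\le0$ in $L^2$, (3.8) with $t=0$ shows that $\delta_k=\max(-\mathcal G_kf)^+\to0$. The control $-f-\delta_k$ is feasible, and $(\mu,v)=0$. Therefore
$$\mathcal L_k(u^k)\le J_k(u^k)\le J_k(-f-\delta_k)=\mathcal L_k(-f)+o(1),$$
and hence $u^k\to-f$.

Along a subsequence, $\hat u^k-u^k$ converges weakly in $L^2$ to some $e$, and $\hat\mu^k\to\hat\mu\ge0$ in $Q_h$. The operators $\mathcal G_k$ are symmetric and converge strongly, so we can pass to the limit in the constraints and in (2.6):
$$(I+\mathcal G_\infty^2)e=\mathcal G_\infty(\mu-\hat\mu),\qquad\Pi(\mathcal G_\infty e-v)\le0,\qquad(\hat\mu,\mathcal G_\infty e-v)=0.\tag{4.2}$$
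By weak lower semicontinuity of the norm, it remains to prove $\|e\|\ge cr/\ell$.

*Step 4: a test function.* Let $\psi=r^{-2}(\chi_{T\cap U}-\chi_{T^*\cap U})$. In $U\cap\{x_1>0\}$, solve $-\Delta\phi+\phi=\psi$ with $\phi=0$ on the spheres and on $\{x_1=0\}$, and with $\partial_\nu\phi=0$ on $\partial\Omega$. Extend $\phi$ by zero and by odd reflection. The odd part of any function in $H$ vanishes on the spheres bounding $U$, so $\phi=\mathcal G_\infty\psi$.

Let $\Phi(x')$ be the planar logarithmic potential of $r^{-2}(\chi_T-\chi_{T^*})$. For $x_1\ge0$ it satisfies $0\le\Phi\le Cr/(r+|x'|)$, and $|\nabla\Phi|\le Cr$ for $|x'|\ge1$. Hence $\Phi+Cr(|x'|^2+4)$ is a supersolution of the problem for $\phi$. This gives
$$0\le\phi\le\frac{Cr}{r+|x'|}\quad\text{for }x_1>0,\qquad\|\phi\|\le Cr\sqrt\ell.\tag{4.3}$$

Take a cut-off function of $x'$ at scale $r$ which equals $1$ on $T$ and is supported in $\bar T_3$. Multiply it by cut-off functions which vanish on $B_{3\rho}(z)$ and equal $1$ outside $B_{4\rho}(z)$, for $z\in Z$. The product $\zeta\in H$ satisfies $(\psi,\zeta)\ge1$ and $a_0(\zeta,\zeta)\le C(1+\rho r^2h^{-3})\le C$. Thus
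$$(\mu,\phi)=\frac{(\psi,\phi)}{2\ell}\ge\frac{(\psi,\zeta)^2}{2\ell\,a_0(\zeta,\zeta)}\ge\frac c\ell.\tag{4.4}$$

*Step 5: conclusion.* The function $\sigma=\ell^{-1}r^{-2}\chi_{T^*}$ lies in $Q_h$, so $(\sigma,\mathcal G_\infty e)\le(\sigma,v)=0$ by (4.2). Moreover $\|\mu-\sigma-\psi/\ell\|_{L^1}\le C\rho^3h^{-3}\le Cr^2$. With (4.1) and (4.3), this gives $\|\mathcal G_\infty(\mu-\sigma)\|\le Cr$.

The first equation in (4.2) shows that $(\mu-\hat\mu,\mathcal G_\infty e)\ge0$. Therefore
$$(\hat\mu,v)=(\hat\mu,\mathcal G_\infty e)\le(\mu-\sigma,\mathcal G_\infty e)\le Cr\|e\|.$$
On $T_N$ we have $\Pi v\ge\rho^3h^{-3}\ge r^2/4$. This gives the first of the following bounds, and integrating the first equation in (4.2) gives the second:
$$\int_{T_N}\hat\mu\le\frac{C\|e\|}r,\qquad\int_\Omega\hat\mu\le\frac2\ell+C\|e\|.$$
By (4.3) and oddness, $\phi\le C$ everywhere and $\phi\le C/N$ outside $T_N$. Since $\|\psi\|\le C/r$, (4.4) and (4.2) yield
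$$\frac c\ell\le(\hat\mu,\phi)+\big((I+\mathcal G_\infty^2)e,\psi\big)\le\frac{C\|e\|}r+\frac C{N\ell}.$$
Fixing $N$ large enough, we obtain $\|e\|\ge cr/\ell$. ∎

**Remark 4.2.** For $d=3$, the averages in Theorem 3.8 cannot be replaced by the values at the cell centres, even if $\mathcal G$ is used exactly. Take $\alpha=1$, $b=y_0=0$ and $u_0=1$. Then $u=0$ for every $A$, with $\mu=dx$.

Fix a ball $K$ and $\phi\in C_c^\infty(\Omega)$ with $\phi=-1$ on $K$ and $\int\phi>0$, and put $f=-\Delta\phi+\phi$. Join all cell centres to $K$ by wires, as in the proof of Lemma 5.2. Let the conductivity tend to infinity, and then let the wire radius tend to zero. Then $\mathcal Gf\to\phi$ in $L^2$. By interior estimates inside the wires, the values of $\mathcal Gf$ at the centres tend to $-1$.

So $tf$ is eventually feasible for $t>0$, and its cost tends to $J(0)-t\int\phi+O(t^2)$. For every $h$ there is thus a coefficient for which the minimal cost under point constraints is at most $J(0)-c$. Since $J(v)\ge J(0)-C\|v\|$, the control error is then bounded below independently of $h$.

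The last example shows that the sign condition in Theorem 3.6 cannot be omitted. Let $\Omega$ be the unit disc, $A=I$, $\alpha=1$, and
$$b=1-|x|^2,\qquad u_0=\tfrac12|x|^2,\qquad y_0=2-\tfrac12|x|^2.\tag{4.5}$$
If $\mu$ is arc length on $\partial\Omega$, then $\mathcal G(\mu-y_0)=u_0$. Hence $u=y=0$ by (1.4).

Start from any quasi-uniform family of triangulations. To *refine at a boundary vertex* $z$, insert a node at distance $\vartheta h$ from $z$ on each edge issuing from $z$. Then join consecutive new nodes, and cut each remaining quadrilateral along a diagonal. For fixed small $\vartheta>0$, refinement at well separated vertices preserves quasi-uniformity.

**Theorem 4.3.** *Let $\vartheta$ be fixed and sufficiently small. Refine at $n\ge1$ boundary vertices whose angular distances are at least $6h^{1/3}$. For the data (4.5), linear elements with constraints averaged over dual cells satisfy*
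$$\|u-u_h\|\ge c\sqrt n\,h^{2/3},$$
*with $c>0$ independent of $h$ and $n$. In particular, the choice $n\sim h^{-1/3}$ gives $\|u-u_h\|\ge c\sqrt h$.*

*Proof.* We have $\operatorname{dist}(\cdot,\partial\Omega)\le b\le2\operatorname{dist}(\cdot,\partial\Omega)$. Hence $\langle I_hb\rangle_j\ge c_0h$ on every unmodified cell, with $c_0$ independent of $\vartheta$. Choose $\vartheta$ so small that $\langle I_hb\rangle_j\le c_0h/2$ on the cells of the refined vertices.

Put $z=\mathcal Gu_h$ and $Y=\mathcal G(\mu-\mu_h)$. By (2.6),
$$Y=u_h+\mathcal Gy_h-E(y_h-y_0+\mu_h).$$
The second estimate in (3.7) and its dual give
$$\|Y\|+\|z\|_{H^2}\le C(\|u_h\|+h),\qquad\|z-y_h\|_{L^\infty}\le Ch\|u_h\|.\tag{4.6}$$
We may assume $\|z-y_h\|_{L^\infty}\le c_0h/8$, since otherwise $\|u_h\|\ge c$ and there is nothing to prove.

Let $\delta=h^{1/3}$. Near a refined vertex, use the coordinates $s=1-|x|$ and the polar angle $\varphi$ measured from that vertex. Put
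$$S=\{s<2\delta,\ |\varphi|<3\delta\},\qquad S^\pm=\{s<\delta,\ \delta<\pm\varphi<2\delta\}.$$
We claim that
$$\|Y\|_{L^2(S)}+\|z\|_{H^2(S)}\ge ch^{2/3}.\tag{4.7}$$

Suppose first that $\mu_h$ vanishes on one of the sets $S^\pm$. Take a bump function $\zeta=\zeta_1(s/\delta)\zeta_2(\varphi/\delta)\ge0$ supported in the closure of that set, with $\zeta_1=1$ near $0$. Then $\partial_\nu\zeta=0$, and
$$c\delta\le\int\zeta\,d\mu-(\mu_h,\zeta)=(Y,L\zeta)\le C\delta^{-1}\|Y\|_{L^2(S)}.$$
This gives (4.7).

Otherwise each of $S^\pm$ meets an unmodified cell on which the constraint is active. These cells contain points $x^\pm$ with $z(x^\pm)\ge\frac78c_0h$. The cell of the refined vertex contains a point $x^0$ with $z(x^0)\le\frac58c_0h$. All three points lie in $S$, and the angle of $x^0$ lies between the angles of $x^-$ and $x^+$.

Since $\partial_sz=0$ at $s=0$, the Bramble–Hilbert argument and scaling give an affine function $\lambda$ of $\varphi$ alone such that $\|z-\lambda\|_{L^\infty(S)}\le C\delta\|z\|_{H^2(S)}$. Now $\lambda(x^0)\ge\min\lambda(x^\pm)$, so
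$$\tfrac14c_0h\le2\|z-\lambda\|_{L^\infty(S)}\le C\delta\|z\|_{H^2(S)}.$$
This again gives (4.7).

The $n$ sets $S$ are disjoint. Summing the squares of (4.7) and using (4.6), we get $nh^{4/3}\le C(\|u_h\|^2+h^2)$. The theorem follows. ∎

## 5 Appendix

The first lemma is the usual localization estimate [16, 19]. We include its proof for our cells and boundary conditions.

**Lemma 5.1.** *We have $\|\phi_j-\phi_j^k\|_a\le C_\Lambda\exp(-c_\Lambda k)$ for $k\ge3$.*

*Proof.* For $n\ge1$, let $\zeta_n$ vanish in $B_{nh}(x_j)$ and equal $1$ outside $B_{(n+1)h}(x_j)$, with $0\le\zeta_n\le1$ and $|\nabla\zeta_n|\le1/h$. Put
$$w_n=\zeta_n\phi_j-\sum_i\langle\zeta_n\phi_j\rangle_i\theta_i\in\ker\Pi.$$
Then $w_n=0$ in $\Omega_{(n-1)h}(x_j)$ and $w_n=\phi_j$ outside $\Omega_{(n+2)h}(x_j)$.

On every cell where $\zeta_n$ is not constant, $\phi_j$ has mean zero. By (2.1) we therefore have $\|w_n\|_{a,S_n}\le C_\Lambda\|\phi_j\|_{a,S_n}$ on the annulus
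$$S_n=\Omega_{(n+n_0)h}(x_j)\setminus\Omega_{(n-n_0)h}(x_j),$$
where $n_0\ge2$ is an integer depending only on $\gamma$.

Let $t(n)$ be the energy of $\phi_j$ outside $\Omega_{nh}(x_j)$. It is at most $\|\theta_j\|_a^2\le C_\Lambda$. From $a(\phi_j,w_n)=0$ we get
$$t(n+n_0)\le C_\Lambda\big(t(n-n_0)-t(n+n_0)\big).$$
Hence $t(n)$, and with it $\|w_n\|_a$, decays exponentially.

Every $\phi$ with $\Pi\phi=\chi_j$ satisfies $\|\phi\|_a^2=\|\phi_j\|_a^2+\|\phi-\phi_j\|_a^2$. The function $\phi_j-w_{k-2}$ is admissible in the definition of $\phi_j^k$, so $\|\phi_j^k-\phi_j\|_a\le\|w_{k-2}\|_a$. ∎

The second lemma uses the fact that thin conducting wires can produce nonlocal couplings in three dimensions. A general theory is given in [10].

**Lemma 5.2.** *Let $\mathcal G_\infty$ be as in the proof of Theorem 4.1. There are coefficients $A_k=(1+\lambda_k\chi_{W_k})I$ with $\lambda_k>0$ such that $\mathcal G_kf\to\mathcal G_\infty f$ in $L^2(\Omega)$ for every $f\in L^2(\Omega)$.*

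*Proof.* Connect the cores by a finite union $\Gamma_1\subset\Omega$ of segments which meets $K_0$ only in radial crossings of the shells. Connect the components of $K_0$ by a finite union $\Gamma_0\subset\Omega$ of segments disjoint from $K_1\cup\Gamma_1$. For small $\varepsilon$, let $K_0^\varepsilon$ be $K_0$ with the $\varepsilon$-neighbourhood of $\Gamma_1$ removed. For $\delta\ll\varepsilon$, let $W$ be the union of $K_0^\varepsilon$, $K_1$ and the $\delta$-neighbourhood of $\Gamma_0\cup\Gamma_1$. Its interior has exactly two components. We take three successive limits.

First let $\lambda\to\infty$. By the energy bound and Rellich's theorem, the solutions for $A=(1+\lambda\chi_W)I$ converge in $L^2$ to the $a_0$-Galerkin solution in the space $H^{\varepsilon,\delta}$ of functions that are constant on each component.

Next let $\delta\downarrow0$. The spaces $H^{\varepsilon,\delta}$ increase, and their union is dense in the space $H^\varepsilon$ of functions constant on $K_0^\varepsilon$ and on $K_1$. Indeed, segments have zero capacity in $\mathbb R^3$. So there are cut-off functions $0\le\zeta_i\le1$, equal to $1$ near $\Gamma_i$, whose supports shrink to $\Gamma_i$ and whose $H^1$ norms tend to zero. A bounded $v\in H^\varepsilon$ with values $c_0,c_1$ is then the limit of $v+\sum_i\zeta_i(c_i-v)$. Bounded functions are dense in $H^\varepsilon$ by truncation.

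Finally let $\varepsilon\downarrow0$. The spaces $H^\varepsilon$ decrease to $H$.

Orthogonal projections converge strongly along monotone families of subspaces. All the solution operators are contractions of the separable space $L^2(\Omega)$, so a diagonal sequence has the required property. ∎
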